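# FQMR AFTER THE LAST CHANGE OF PRECONDITIONER: THE GENERIC CONVERGENCE FACTOR AND CONVERGENCE TO A WRONG VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible QMR method (FQMR) accepts a new preconditioner at every step. We ask whether it recovers the behavior of QMR once the preconditioner stops changing, and show that in exact arithmetic it generically does not. The state of the method at the last change determines a hyperelliptic curve, and the curve determines a number $\rho>0$. Consider a real or complex system of order $n\ge3$ and any initial steps that neither break down nor solve it. For almost every final preconditioner, $\rho$ is the root convergence factor of the residuals if $\rho\le1$, and the iterates converge to a vector other than the solution if $\rho>1$. The changes need not be small, and no distance from breakdown is assumed. Under a nondegeneracy condition, an error of size $\varepsilon$ in the first preconditioner alone gives $\rho$ of order $\varepsilon^{1/n}$. For real data whose last two off-diagonal Lanczos coefficients have product above $1/4$, we find $\rho>1$ for open sets of final preconditioners arbitrarily close to the system matrix.

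**Key words.** flexible preconditioning, two-sided Lanczos process, convergence factor, hyperelliptic curves

**AMS subject classifications.** 65F10, 14H70

## 1. Introduction

The flexible quasi-minimal residual method (FQMR) of Szyld and Vogel [17] is a short-recurrence method for a nonsingular, generally non-Hermitian system

$$Ax=b \tag{1}$$

of order $n\ge2$. It differs from QMR [3] in that step $i$ may use its own right preconditioner $M_i$. One application proposed in [17] is a preconditioner that is improved as the iteration proceeds. Suppose that the improvements end, so that for some $k\ge1$

$$M_i=M\quad\text{for all } i>k. \tag{2}$$

From then on FQMR performs exactly the operations of QMR with the preconditioner $M$. Does it also converge like QMR, whose Lanczos process stops within $n$ steps? If not, what does it do?

In this paper we answer these questions for almost every $M$. The first $k$ steps and $M$ determine a curve $y^2=\Delta(z)$. On this curve there are a point $P_0$ above $z=0$, one distinguished point $P_l$ above each eigenvalue of $AM^{-1}$, and a canonical harmonic function $g$. Put

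$$\rho=\exp\Big(\max_{1\le l\le n}g(P_l)-g(P_0)\Big).$$

Let $n\ge3$, and let the first $k$ steps be completed with a nonzero residual. Our main theorem says that for almost every $M$ the Lanczos process never stops, and that

- if $\rho\le1$, the residuals satisfy $\limsup_m\|r_m\|^{1/m}=\rho$;
- if $\rho>1$, the iterates converge to a vector that does not solve (1).

The analysis in [17] compares FQMR with QMR and with flexible GMRES (FGMRES) [14]. It assumes linearly independent Lanczos vectors, so it ends before step $n$. Later work treats inner Krylov iterations [15] and flexible versions of BiCG and BiCGStab [1], [18]. Rates under variable preconditioning are known for conjugate gradients [4], [10] and for FGMRES [5], [6], the bound in [5] being sharp. Those rates rely on the minimization of a true error or residual norm, which FQMR lacks.

The closest precedent for our question is due to Crowder and Wolfe [2] and Powell [12]. For a positive definite system, conjugate gradients with a wrong first direction either terminates or converges only linearly. In that setting breakdown and failure to converge are impossible. We know of no earlier exact convergence factor for a flexible two-sided Lanczos method.

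Several of our tools are classical. The identities of section 2 are of the kind found in Jacobi's description of hyperelliptic Jacobians [9] and in discrete Neumann systems [8], [13]. The function $g$ is known to govern Padé approximants to functions with branch points [11], [16]. For FQMR one must also find the growth of the Lanczos vectors, which is where the points $P_l$ enter, and control the iteration through near-breakdowns.

In the next section we review FQMR and derive its invariants. The curve is studied in section 3. Section 4 contains the residual bounds and the main theorem. In section 5 we show that both $\rho<1$ and $\rho>1$ occur.

## 2. The FQMR algorithm and its invariants

Arithmetic is exact throughout. Vector norms are 2-norms, and the norm of a polynomial is that of its coefficient vector.

Let $B_i=AM_i^{-1}$, $r_0=b-Ax_0$, $v_1=r_0/\|r_0\|$, and $w_1^Hv_1=1$. With $v_0=w_0=0$ and $\beta_0=\gamma_0=0$, FQMR computes $\alpha_i=w_i^HB_iv_i$ and

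$$\gamma_iv_{i+1}=(B_i-\alpha_iI)v_i-\beta_{i-1}v_{i-1}, \tag{3}$$

$$\beta_iw_{i+1}^H=w_i^H(B_i-\alpha_iI)-\gamma_{i-1}w_{i-1}^H. \tag{4}$$

Here $\gamma_i>0$ and $\beta_i$ are fixed by $\|v_{i+1}\|=1$ and $w_{i+1}^Hv_{i+1}=1$. We speak of *breakdown* if the product of the right-hand sides of (4) and (3) is zero. This includes regular termination. Because the same matrix $M_i$ is used in (3) and (4), Theorem 2.2 of [17] gives

$$w_i^Hv_{i+1}=w_{i+1}^Hv_i=0. \tag{5}$$

Let $T_{m+1,m}$ be the tridiagonal matrix whose $i$th column has the entries $\beta_{i-1},\alpha_i,\gamma_i$. Let $c_m$ minimize $\|e_1-T_{m+1,m}c\|$, and call the minimum $\tau_m$. This is the relative quasi-residual norm. The iterate and its residual are

$$x_m=x_0+\|r_0\|\,[M_1^{-1}v_1,\dots,M_m^{-1}v_m]c_m,\qquad r_m=\|r_0\|\,[v_1,\dots,v_{m+1}](e_1-T_{m+1,m}c_m).$$

We shall use the scalar recurrence

$$\gamma_it_{i+1}=(z-\alpha_i)t_i-\beta_{i-1}t_{i-1}. \tag{6}$$

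Let $p_i$ be its solution for $z=0$ with $p_0=0$ and $p_1=1$. Two consecutive $p_i$ never vanish together. The following formulas are familiar for QMR; cf. [3], [19].

**Lemma 2.1.** *If $m$ steps are completed, then*

$$\tau_m^{-2}=\sum_{i=1}^{m+1}|p_i|^2,\qquad r_m=\|r_0\|\,\tau_m^2s_m,\qquad\text{where } s_m=\sum_{i=1}^{m+1}\bar p_iv_i. \tag{7}$$

*Proof.* The matrix $T_{m+1,m}$ has rank $m$, and $(p_1,\dots,p_{m+1})T_{m+1,m}=0$. Hence $e_1-T_{m+1,m}c_m$ is the orthogonal projection of $e_1$ onto the vector $(\bar p_1,\dots,\bar p_{m+1})^T$. ∎

From now on we assume (2) and that the first $k$ steps are completed. Put

$$B=AM^{-1},\qquad \chi(z)=\det(zI-B),\qquad J(z)=\operatorname{adj}(zI-B).$$

For $i\ge k$ define the polynomials

$$U_i=w_i^HJv_i,\quad F_i=\gamma_iw_i^HJv_{i+1},\quad G_i=\beta_iw_{i+1}^HJv_i,\quad Y_i=\chi+F_i+G_i.$$

Then $U_i$ is monic of degree $n-1$. By (5), $F_i$ and $G_i$ have degree at most $n-2$, so $Y_i$ is monic of degree $n$.

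**Lemma 2.2.** *As long as there is no breakdown,*

$$Y_i+Y_{i-1}=2(z-\alpha_i)U_i,\qquad i>k, \tag{8}$$

*and the polynomials*

$$K=F_i-G_i,\qquad \Delta=Y_i^2-4\beta_i\gamma_iU_iU_{i+1} \tag{9}$$

*do not depend on $i\ge k$.*

*Proof.* Let $i>k$ and $\zeta=z-\alpha_i$. We have $J(B-\alpha_iI)=(B-\alpha_iI)J=\zeta J-\chi I$. Thus (3) and (4) give

$$F_i=\zeta U_i-\chi-G_{i-1},\qquad G_i=\zeta U_i-\chi-F_{i-1}.$$

Adding proves (8), and subtracting shows that $K$ is constant. Using (3), then (4), and (5) in both steps, we obtain

$$\beta_i\gamma_iU_{i+1}=\zeta G_i-\beta_{i-1}\beta_iw_{i+1}^HJv_{i-1}=\zeta(G_i-G_{i-1})+\beta_{i-1}\gamma_{i-1}U_{i-1}.$$

Since $K$ is constant, $2(G_i-G_{i-1})=Y_i-Y_{i-1}$. Multiply the last display by $4U_i$ and use (8) to see that $\Delta$ is constant. ∎

When the preconditioner never changes, the same computation starts at $i=0$ and gives $K=0$ and $\Delta=\chi^2$. The differences $K$ and $\Delta-\chi^2$ are therefore a permanent record of the earlier changes.

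The polynomials above, the numbers $\alpha_i$ and $\beta_i\gamma_i$, and the directions of the $v_i$ are unaffected if we normalize the $v_i$ differently while keeping $w_i^Hv_i=1$. The polynomials and these numbers are also unaffected by a change of basis.

**Definition 2.3.** The data are *regular* if

(a) neither $\chi U_k$ nor $\Delta U_k$ has a multiple root, and

(b) $\Delta(0)U_k(0)\ne0$ and

$$\gamma_kU_k(0)p_{k+1}^2-Y_k(0)p_kp_{k+1}+\beta_kU_{k+1}(0)p_k^2\ne0. \tag{10}$$

These conditions involve only $M$ and the first $k$ steps.

## 3. FQMR and a hyperelliptic curve

Suppose that $\chi$ and $\Delta$ have simple roots. Let $X$ be the compact Riemann surface of $y^2=\Delta(z)$, which has genus $n-1$. It has two points $\infty_\pm$ at infinity, where $y\sim\pm z^n$. We denote the involution $(z,y)\mapsto(z,-y)$ by a star.

There is a unique real function $g$, harmonic on $X\setminus\{\infty_\pm\}$, such that $g\mp\log|z|$ is bounded near $\infty_\pm$ and $g(P^*)=-g(P)$. It is given by

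$$g(P)=\operatorname{Re}\int_e^P\frac{N(z)\,dz}{y}. \tag{11}$$

Here $e$ is any branch point, and $N$ is the monic polynomial of degree $n-1$ for which all periods are purely imaginary.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $B$. Each $J(\lambda_l)$ has rank one, so

$$F_kG_k=\beta_k\gamma_kU_kU_{k+1}\quad\text{and hence}\quad\Delta=K^2\qquad\text{at } z=\lambda_l. \tag{12}$$

Thus $P_l=(\lambda_l,K(\lambda_l))$ lies on $X$. Let $P_0$ be a point above $z=0$ with $g(P_0)\ge0$, and define

$$\rho=\exp\Big(\max_{l\ge1}g(P_l)-g(P_0)\Big),\qquad \rho_-=\exp\Big(\min_{l\ge1}g(P_l)-g(P_0)\Big). \tag{13}$$

The invariant $K$ selects the sheet on which $P_l$ lies, and $g(P_l)$ can have either sign.

For the rest of this section the data are regular and there is no breakdown. Positive constants $c,C$ may depend on the data but not on the iteration index. We write $a\asymp a'$ for $ca\le a'\le Ca$.

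Define meromorphic functions on $X$ by

$$\psi_k=1,\qquad \psi_{i+1}=\frac{Y_i+y}{2\gamma_iU_i}\,\psi_i .$$

By (9),

$$\psi_i(P)\psi_i(P^*)=\kappa_i\frac{U_i}{U_k},\qquad \kappa_i=\prod_{j=k}^{i-1}\frac{\beta_j}{\gamma_j}. \tag{14}$$

**Lemma 3.1.** *The $\psi_i$ satisfy (6) for $i>k$. There are effective divisors $D_i$ of degree $n-1$, lying above the roots of $U_i$, such that*

$$\operatorname{div}\psi_i=D_i-D_k+(i-k)(\infty_--\infty_+). \tag{15}$$

*Moreover, $\max_{l\ge1}|\psi_i(P_l)|\asymp1$.*

*Proof.* By (9) and (8),

$$\frac{\gamma_i\psi_{i+1}+\beta_{i-1}\psi_{i-1}}{\psi_i}=\frac{Y_i+y}{2U_i}+\frac{Y_{i-1}-y}{2U_i}=z-\alpha_i,$$

which is (6).

Let $D_i$ be the divisor of common finite zeros of $U_i$ and $Y_i-y$. By (8), $D_{i+1}$ is also the divisor of common finite zeros of $U_{i+1}$ and $Y_i+y$. Consider the factorization

$$(Y_i+y)(Y_i-y)=4\beta_i\gamma_iU_iU_{i+1}.$$

Away from the branch points, at most one factor on the left vanishes. If they vanish at a branch point, both have a simple zero there, and the polynomial $U_iU_{i+1}$ has a simple root because $\Delta$ does. It follows in both cases that the finite zeros of $U_i$ form the divisor $D_i+D_i^*$ and those of $Y_i+y$ form $D_i^*+D_{i+1}$.

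Hence $\deg D_i=n-1$, and the finite part of $\operatorname{div}(\psi_{i+1}/\psi_i)$ is $D_{i+1}-D_i$. This quotient has a simple pole at $\infty_+$ and therefore a simple zero at $\infty_-$. This proves (15).

Finally, let $\ell_l^H$ be a left eigenvector of $B$ for $\lambda_l$. It spans the row space of $J(\lambda_l)$. Since $U_k(\lambda_l)\ne0$, we have $\ell_l^Hv_k\ne0$ and

$$\frac{\ell_l^Hv_{k+1}}{\ell_l^Hv_k}=\frac{F_k(\lambda_l)}{\gamma_kU_k(\lambda_l)}=\psi_{k+1}(P_l). \tag{16}$$

By (3), $\ell_l^Hv_i$ satisfies (6) with $z=\lambda_l$. So $\ell_l^Hv_i=\psi_i(P_l)\,\ell_l^Hv_k$ for all $i\ge k$. The last claim follows because the $\ell_l$ form a basis and $\|v_i\|=1$. ∎

Near a breakdown the coefficients of $Y_i$ can be very large. The next lemma shows that this cannot persist for $n$ steps.

**Lemma 3.2.** *There is a constant $C$ such that $\min_{i\le j<i+n}\|Y_j\|\le C$ for every $i\ge k$.*

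*Proof.* By (15), the function

$$\Phi=\prod_{j=i}^{i+n-1}\frac{Y_j+y}{Y_j-y}$$

has the divisor $D_{i+n}+D_i^*-D_i-D_{i+n}^*+2n(\infty_--\infty_+)$. It thus has a pole of order $2n$ at $\infty_+$ and at most $2n-2$ finite zeros.

Fix $R$ larger than the moduli of the roots of $\Delta$, and use the branch $y\sim z^n$ in $|z|\ge R$. Choose $r\in[R,R+2n^2+1]$ at distance at least 1 from the moduli of the $n^2$ roots of $Y_i,\dots,Y_{i+n-1}$. On $|z|=r$, each such root $\xi$ satisfies $|z-\xi|\ge c(1+|\xi|)$. Therefore $|Y_j(z)|\ge c\|Y_j\|$ on this circle, while $|y|\le C$.

If all $n$ norms $\|Y_j\|$ exceeded a sufficiently large constant, then $|y|<|Y_j|$ on the circle. Each factor of $\Phi$ would have winding number zero. Then $\Phi$ would have as many zeros as poles in $\{|z|>r\}\cup\{\infty_+\}$, contradicting the count above. ∎

Fix a conformal metric on $X$ with distance $d$, and put $\delta_i(P)=\prod_{P'\in D_i}d(P,P')$, with multiplicities. These numbers are bounded above. Since $D_i$ has only $n-1$ points, we also have the following property.

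($*$) Given $n$ distinct values of $z$, there is $c>0$ such that, for each $i$, $\delta_i\ge c$ at all points above at least one of these values.

**Lemma 3.3.** *For $i\ge k$,*

$$|p_i|\le C\rho_-^{-i},\qquad |p_i|\,\min_{l\ge1}\delta_i(P_l)\le C\rho^{-i}, \tag{17}$$

$$\max_{i\le j\le i+n}|p_j|\ge c\rho^{-i}. \tag{18}$$

*Proof.* Step 1. The surface has a Green function $\mathcal G$ with two standard properties; see [7, Chap. II]. First, $\mathcal G(P,P')-\log d(P,P')$ is bounded. Second, $\sum a_j\mathcal G(\cdot,P'_j)$ is harmonic away from the $P'_j$ whenever $\sum a_j=0$.

A bounded harmonic function on $X$ minus finitely many points is constant. Hence, up to additive constants, $g$ equals $\mathcal G(\cdot,\infty_-)-\mathcal G(\cdot,\infty_+)$, and $\log|\psi_i|$ equals the sum of $\mathcal G$ over the divisor (15). So there are numbers $\sigma_i>0$ such that, for each fixed finite point $P\notin D_k$,

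$$|\psi_i(P)|\asymp\sigma_i\,e^{ig(P)}\delta_i(P). \tag{19}$$

In (19) and below, the $i$ in the exponent is the iteration index. Apply (14), (19), and ($*$) at $n$ fixed values of $z$ that are not roots of $U_k$. This gives

$$\sigma_i^2\asymp|\kappa_i|\,\|U_i\|. \tag{20}$$

Lemma 3.1 gives

$$\sigma_i\max_{l\ge1}e^{ig(P_l)}\delta_i(P_l)\asymp1. \tag{21}$$

Step 2. The numbers $\psi_{k+1}(P_0)$ and $\psi_{k+1}(P_0^*)$ are the roots of

$$\gamma_kU_k(0)t^2-Y_k(0)t+\beta_kU_{k+1}(0),$$

and they are distinct because $\Delta(0)\neq 0$. So $p_i$ is a linear combination of $\psi_i(P_0)$ and $q_i=\psi_i(P_0^*)$. By (19), $|p_i|\le C\sigma_ie^{ig(P_0)}$. With (21) this gives the second bound in (17). The first follows by also applying ($*$) to $\lambda_1,\dots,\lambda_n$.

Step 3. By (10), the sequences $p$ and $q$ are linearly independent. By (6), $\gamma_j(p_{j+1}q_j-p_jq_{j+1})$ is a fixed nonzero multiple of $\kappa_j$. Since $|q_j|\le C\sigma_je^{-jg(P_0)}$,

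$$|\kappa_j|\le C\gamma_j\sigma_j\sigma_{j+1}\,e^{-jg(P_0)}\max\Big(\frac{|p_j|}{\sigma_j},\frac{|p_{j+1}|}{\sigma_{j+1}}\Big).$$

For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. Thus (20) and (9) give

$$(\gamma_j\sigma_j\sigma_{j+1})^2\asymp|\kappa_j|^2\,|\beta_j\gamma_j|\,\|U_j\|\,\|U_{j+1}\|\asymp|\kappa_j|^2\,\|Y_j^2-\Delta\|.$$

For the index $j$ supplied by Lemma 3.2, the maximum above is therefore at least $ce^{jg(P_0)}$. By (21), $\sigma_j$ and $\sigma_{j+1}$ are at least $c\exp(-j\max_{l\ge1}g(P_l))$. This proves (18). ∎

## 4. Bounds on residual norms

We first give bounds for all regular data. They exclude exact breakdown, but assume no lower bound on $|\beta_i\gamma_i|$ and no upper bound on $\|w_i\|$.

**Theorem 4.1.** *Assume (2), regular data, and no breakdown. Then $\tau_m\le C\rho^m$, $\|r_m\|\le C\sqrt{m+1}\,\rho^m$, and*

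$$0<\min(\rho_-,1/\rho)\le\limsup_{m\to\infty}\|r_m\|^{1/m}\le\min(\rho,1).$$

*In particular, FQMR converges geometrically if $\rho<1$, and it never converges superlinearly.*

*Proof.* The upper bounds follow from (7), (18), $\tau_m\le1$, and $\|r_m\|\le\|r_0\|\sqrt{m+1}\,\tau_m$. For the lower bound we show, for $0<\mu\le\rho$, that

$$|p_i|\le C\mu^{-i}\ \text{ for all } i\quad\Longrightarrow\quad\limsup_m\|r_m\|^{1/m}\ge\min(\mu,1/\rho). \tag{22}$$

By (17) we may then take $\mu=\rho_-$.

Suppose that $\|r_m\|\le C\theta^m$ with $0<\theta<\min(\mu,1/\rho)$. Then $\theta<\mu_1=\min(\mu,1)$. By (7), $\tau_m^{-2}\le Cm\mu_1^{-2m}$ and

$$|p_{m+1}|=\|s_m-s_{m-1}\|\le C\theta^m\tau_m^{-2}.$$

Consequently,

$$1-\frac{\tau_m^2}{\tau_{m-1}^2}=\tau_m^2|p_{m+1}|^2\le Cm(\theta/\mu_1)^{2m}.$$

The right-hand side is summable, so $\tau_m$ has a positive limit. But then $|p_{m+1}|\le C\theta^m$, which contradicts (18) because $\theta<1/\rho$. ∎

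To close the gap between these bounds we need two lemmas. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and fix $A$, $b$, $x_0$, $w_1$, and $M_1,\dots,M_k$ over $\mathbb F$. "Almost every" refers to Lebesgue measure on $\mathbb F^{n\times n}$. It has the same meaning for $M$ and for $B=AM^{-1}$. By (5) there is a basis, which we call *adapted*, in which

$$v_k=e_1,\quad v_{k+1}=e_2,\quad w_k^H=e_1^T,\quad w_{k+1}^H=e_2^T.$$

**Lemma 4.2.** *For almost every $B$, the data are regular and there is no breakdown. If $n\ge3$, then for almost every $B$ also $v_i\notin\operatorname{span}\{v_k,v_{k+1}\}$ for all $i>k+1$.*

*Proof.* Use an adapted basis and the normalization $\gamma_i=1$ for $i>k$. Each of the countably many requirements follows from the nonvanishing of a rational function of $B$. It suffices to show, by one complex example for each, that these functions are not identically zero.

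For (b), take $B=-tI$ with $t$ large. Then $U_k(0)=U_{k+1}(0)=t^{n-1}$ and $Y_k(0)=t^n$, and (b) holds since $(p_k,p_{k+1})\ne0$.

For (a), we may rescale $v_{k+1}$ and multiply $(B,\beta_k,\gamma_k)$ by a scalar so that $\beta_k=\gamma_k=1$. If $B$ is symmetric, the determinant formula for a rank-two update gives

$$\Delta=\chi\tilde\chi,\qquad\tilde\chi=\det\big(zI-B+2(e_1e_2^T+e_2e_1^T)\big). \tag{23}$$

Take $B$ real, symmetric, tridiagonal, and irreducible, with $B_{12}=3$. Let $\varphi$ be the characteristic polynomial of its trailing block of order $n-2$, and choose $B_{11}$ with $\varphi(B_{11})\ne0$. Then

$$\chi=(z-B_{11})U_k-9\varphi,\qquad\tilde\chi=(z-B_{11})U_k-\varphi.$$

By strict interlacing, $\chi$, $\tilde\chi$, and $U_k$ have simple roots, and $U_k$ is coprime to $\chi$, $\tilde\chi$, and $\varphi$. It follows that $\chi$ and $\tilde\chi$ are coprime, so (a) holds.

For the absence of breakdown take $B=0$, which gives $\beta_i\gamma_i=\beta_k\gamma_k$ for all $i>k$. For the last claim take $B=e_3(e_2+te_3)^T$. The $w_i$, the recurrence coefficients, and the first two coordinates of the $v_i$ are then the same as for $B=0$. For $i>k+1$, the third coordinate of $v_i$ is a monic polynomial in $t$ of degree $i-k-2$. ∎

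**Lemma 4.3.** *For almost every $B$ there is $c>0$ such that $\min_{l\ge1}\delta_i(P_l)\ge c\,i^{-4(n-1)}$ for all large $i$.*

*Proof.* Step 1. Let $\mathcal S$ be the analytic manifold of tuples $(B,v,v',u,u',\beta,\gamma)$ over $\mathbb F$, with row vectors $u,u'$, such that

$$uv=u'v'=1,\qquad uv'=u'v=0,\qquad\beta\gamma\ne0.$$

A tuple plays the role of $(B,v_k,v_{k+1},w_k^H,w_{k+1}^H,\beta_k,\gamma_k)$. Call it *exceptional* if (a) holds, there is no breakdown, and

$$\liminf_i\ i^4\operatorname{dist}\big(\text{roots of }U_i,\ \text{eigenvalues of }B\big)=0.$$

This defines a Borel set. In view of Lemma 4.2, it is enough to show that its slice for each fixed $(v,v',u,u',\beta,\gamma)$ is a null set of matrices $B$.

The exceptional set is invariant under changes of basis and under the maps

$$(v',u',\beta,\gamma)\mapsto(v'/t,\,tu',\,\beta/t,\,t\gamma),\qquad(B,\beta,\gamma)\mapsto(tB,t\beta,t\gamma).$$

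These transformations carry a slice onto any nearby slice by an invertible linear map of $B$. By Fubini's theorem, it suffices to show that the exceptional set is null in $\mathcal S$.

Outside a closed null set, the analytic map sending a tuple to $(\chi,\Delta)$ has locally constant rank, and so is locally a coordinate projection. By Fubini's theorem again, we may work on a local fiber $\mathcal F$ on which (a) holds. On $\mathcal F$, the curve $X$ and the eigenvalues are fixed.

Step 2. If $\mathbb F=\mathbb C$, let $\mathcal P$ be the torus of divisor classes of degree $n-1$ on $X$. If $\mathbb F=\mathbb R$, let $\mathcal P$ consist of those classes that are fixed by complex conjugation. This is a finite union of real tori of dimension $n-1$. By (15),

$$[D_i]=[D_k]+(i-k)[\infty_+-\infty_-],$$

and this translation preserves Haar measure on $\mathcal P$.

The effective divisors of degree $n-1$, taken invariant under conjugation in the real case, form a compact manifold. It has the same dimension as $\mathcal P$ and maps smoothly to $\mathcal P$. The divisors having a point within distance $\eta$ of a given point $P$ occupy volume $O(\eta)$. Indeed, the points of a divisor near $P$ are the roots of a monic polynomial in a local parameter at $P$. The coefficients of this polynomial are among the local coordinates of the manifold, and the constant coefficient must be $O(\eta)$.

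If $U_i$ has a root within $i^{-4}$ of an eigenvalue, then $D_i$ has a point within $Ci^{-2}$ of one of the finitely many points above the eigenvalues. The square root allows for branch points. So $[D_i]$ lies in a set of measure $O(i^{-2})$ that depends only on $i$ and $\mathcal F$. By the Borel–Cantelli lemma, the classes $[D_k]$ of the exceptional tuples in $\mathcal F$ lie in a null subset of $\mathcal P$.

Step 3. It remains to show that $[D_k]:\mathcal F\to\mathcal P$ is a submersion, since preimages of null sets under submersions are null.

We have $D_k=\sum_j(\xi_j,Y_k(\xi_j))$, where the roots $\xi_j$ of $U_k$ are distinct and $Y_k(\xi_j)^2=\Delta(\xi_j)\ne0$. Thus $D_k$ is locally determined by $U_k$. The Jacobian matrix of $[D_k]$ with respect to the roots is

$$\big(\xi_j^{\,s}/Y_k(\xi_j)\big),\qquad 0\le s\le n-2,\quad 1\le j\le n-1,$$

which is nonsingular. So we need only construct, through any given tuple of $\mathcal F$, a local analytic right inverse of the map $U_k$.

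Let $\hat U$ be a monic polynomial over $\mathbb F$ of degree $n-1$ near $U=U_k$. By interpolation, there is a unique $\hat Y$ near $Y_k$ with $\deg(\hat Y-\chi)\le n-2$ and $\hat Y^2=\Delta$ at the roots of $\hat U$. Write

$$\hat Y^2-\Delta=4\hat\beta\gamma\,\hat U\hat U_+,$$

with $\hat U_+$ monic of degree $n-1$ and $\hat\beta$ near $\beta$. Put $\hat F=(\hat Y-\chi+K)/2$ and $\hat G=(\hat Y-\chi-K)/2$. Keep $B$, $v$, and $\gamma$, and set

$$\hat u=u\,\hat U(B)U(B)^{-1},\qquad\gamma\hat v'=\hat F(B)\hat U(B)^{-1}v,\qquad\hat\beta\hat u'=u\,\hat G(B)U(B)^{-1}.$$

At every eigenvalue we have $\Delta=K^2$, hence $\hat F\hat G=\hat\beta\gamma\hat U\hat U_+$, and therefore

$$\hat uJv=\hat U,\qquad\gamma\hat uJ\hat v'=\hat F,\qquad\hat\beta\hat u'Jv=\hat G,\qquad\hat u'J\hat v'=\hat U_+.$$

All these polynomials have degree below $n$, so the identities hold for every $z$. Their coefficients of $z^{n-1}$ show that the new tuple belongs to $\mathcal S$. It has the same $\chi$ and $\Delta$, is defined over $\mathbb F$, and depends analytically on $\hat U$. For $\hat U=U$ it is the given tuple, by (16) and its analogue for row vectors. ∎

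We can now prove the main result.

**Theorem 4.4.** *Let $n\ge3$, and let the first $k$ steps of FQMR, with arbitrary preconditioners over $\mathbb F$, be completed with $r_k\ne0$. For almost every $M\in\mathbb F^{n\times n}$, the iteration continued according to (2) has regular data and never breaks down, and the following hold with $\rho$ given by (13).*

(i) *If $\rho\le1$, then $\displaystyle\lim_{m\to\infty}\tau_m^{1/m}=\limsup_{m\to\infty}\|r_m\|^{1/m}=\rho$.*

(ii) *If $\rho>1$, then $x_m$ converges geometrically to a vector $x_\infty$ with $Ax_\infty\ne b$.*

*Proof.* Step 1. By Lemmas 4.2 and 4.3 and by (17), for almost every $M$,

$$|p_i|\le C\,i^{4(n-1)}\rho^{-i}. \tag{24}$$

Let $\rho\le1$. The limit of $\tau_m^{1/m}$ follows from (7), (24), and Theorem 4.1. Since (22) now applies to every $\mu<\rho$, we obtain (i).

Let $\rho>1$. By (24), both sums in (7) converge geometrically. So do $r_m$ and $x_m=A^{-1}(b-r_m)$, and $\tau_m$ has a positive limit. It remains to show that $s_\infty=\lim s_m$ is nonzero for almost every such $M$.

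Step 2. Let $\mathcal Z$ be the Borel set of all $B$ for which

- there is no breakdown,
- $v_i\notin\operatorname{span}\{v_k,v_{k+1}\}$ for $i>k+1$,
- $\sum|p_i|<\infty$, and
- $s_\infty=0$.

We show that $\mathcal Z$ is null. For $t>0$, let $S_t$ be the operator with matrix $\operatorname{diag}(1,1,t,\dots,t)$ in an adapted basis. Replacing $B$ by $S_tBS_t^{-1}$ replaces $v_i$ and $p_i$, for $i\ge k$, by $S_tv_i/\|S_tv_i\|$ and $p_i/\|S_tv_i\|$. This preserves the first three conditions. When they hold, it turns $s_\infty$ into

$$s_\infty(t)=s_k+\sum_{i>k+1}\bar p_i\,\frac{S_tv_i}{\|S_tv_i\|^2}.$$

The denominators are quadratic polynomials in $t$ with bounded coefficients. Near each $t_0>0$ they are bounded below, uniformly in $i$. The series thus converges uniformly in a complex neighborhood of $t_0$, and $s_\infty(t)$ is real analytic.

As $t\to\infty$, dominated convergence gives $s_\infty(t)\to s_k$, which is nonzero because $r_k\ne0$. Hence, for every $B$, we have $S_tBS_t^{-1}\in\mathcal Z$ for at most countably many $t$. Conjugation by $S_t$ preserves Lebesgue measure, so integration over $1\le t\le2$ shows that $\mathcal Z$ is null. ∎

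## 5. Small changes and accurate preconditioners

We begin with two situations in which the invariants have the form

$$\Delta=\big(\chi+\varepsilon(f+h)\big)^2-4\varepsilon^2Q,\qquad K=\varepsilon(f-h). \tag{25}$$

Here $\chi,f,h,Q$ do not depend on $\varepsilon$, the degrees of $f$ and $h$ are below $n$, that of $Q$ is below $2n$, and $Q=fh$ at the roots of $\chi$.

*One inexact step.* Let $k=1$ and $AM_1^{-1}=B+\varepsilon E$, and put $\Pi=I-v_1w_1^H$. Then $\gamma_1v_2=\Pi(B+\varepsilon E)v_1$ and $\beta_1w_2^H=w_1^H(B+\varepsilon E)\Pi$. Substitution in (9) gives (25) with

$$f=-w_1^HE\Pi Jv_1,\qquad h=-w_1^HJ\Pi Ev_1,\qquad Q=U_1\,w_1^HE\Pi J\Pi Ev_1.$$

*A rescaled final preconditioner.* Let the first $k$ steps be arbitrary, and use $\varepsilon M$ afterwards. Up to a scaling of $z$, which does not affect $\rho$, this amounts to keeping $B$ and multiplying $\beta_k$ and $\gamma_k$ by $\varepsilon$. We obtain (25) with $f=F_k$, $h=G_k$, and $Q=\beta_k\gamma_kU_kU_{k+1}$.

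**Theorem 5.1.** *Assume (25), that $B$ has distinct eigenvalues, and that the numbers $f_l=f(\lambda_l)$ and $h_l=h(\lambda_l)$ are nonzero. Then $\Delta$ has simple roots for small $\varepsilon>0$, and as $\varepsilon\to0$,*

$$\rho^n=(1+o(1))\,\frac{\varepsilon}{|\det B|}\ \max_l\Big|\frac{f_l}{h_l}\Big|^{1/2}\ \prod_{l=1}^n|f_lh_l|^{1/(2n)} .$$

*Proof.* Step 1. With $z=\lambda_l+\varepsilon s/\chi'(\lambda_l)$, we have $\varepsilon^{-2}\Delta\to(s+f_l+h_l)^2-4f_lh_l$ locally uniformly in $s$. Hence $\Delta=\prod_l\Delta_l$, where $\Delta_l=(z-a_l)^2-4d_l^2$ and

$$\frac{(\lambda_l-a_l)\chi'(\lambda_l)}{\varepsilon}\to f_l+h_l,\qquad\Big(\frac{d_l\chi'(\lambda_l)}{\varepsilon}\Big)^2\to f_lh_l. \tag{26}$$

In particular, the roots are simple. With $N$ as in (11), write $N/\chi=\sum\omega_l/(z-\lambda_l)$ and $\nu=\max|\omega_l|$. Then $\sum\omega_l=1$ and $\|N\|=O(\nu)$.

Above a small fixed disk about $\lambda_l$, define $\sqrt{\Delta_l}=y/\prod_{j\ne l}\sqrt{\Delta_j}$, where $\sqrt{\Delta_j}=z-\lambda_j+O(\varepsilon)$. There

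$$\frac Ny=\frac{\omega_l+O\big(\nu(|z-\lambda_l|+\varepsilon)\big)}{\sqrt{\Delta_l}}.$$

The period on a circle of radius $C\varepsilon$ around both roots of $\Delta_l$ is purely imaginary, so $\operatorname{Im}\omega_l=O(\nu\varepsilon)$. Integrating along the segment from the nearer root to $z$ gives

$$g=\operatorname{Re}\omega_l\,\log\Big|\frac{z-a_l+\sqrt{\Delta_l}}{2d_l}\Big|+O\big(\nu(|z-\lambda_l|+\varepsilon)\big). \tag{27}$$

Step 2. On compact sets avoiding the eigenvalues, consider the sheet where $y=\chi+O(\varepsilon)$. There, for some number $\Lambda=\Lambda(\varepsilon)$,

$$g=\Lambda+\sum_j\operatorname{Re}\omega_j\log|z-\lambda_j|+O(\nu\varepsilon). \tag{28}$$

Compare (27) and (28) on $|z-\lambda_l|=r$, letting first $\varepsilon$ and then $r$ tend to zero. We obtain

$$\Lambda=-\operatorname{Re}\omega_l\log|d_l|-\sum_{j\ne l}\operatorname{Re}\omega_j\log|\lambda_l-\lambda_j|+o(\nu). \tag{29}$$

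Thus $\operatorname{Re}\omega_l\log(1/\varepsilon)=\Lambda+O(\nu)$ for every $l$, and so $\omega_l=1/n+O(\nu/\log(1/\varepsilon))$. It follows that $\nu$ is bounded and $\omega_l\to1/n$.

Average (29) over $l$, using (26) and $\sum\omega_l=1$:

$$\Lambda=\frac1n\log\frac1\varepsilon-\frac1{2n^2}\sum_l\log|f_lh_l|+o(1).$$

By (28), $g(P_0)=\Lambda+n^{-1}\log|\det B|+o(1)$. At $P_l$ we have $y=\varepsilon(f_l-h_l)$, so (26) and (27) give $g(P_l)\to(2n)^{-1}\log|f_l/h_l|$. Now use (13). ∎

Under the hypotheses of Theorems 4.4 and 5.1, a single inexact step thus replaces termination by an asymptotic gain of order $\varepsilon$ per $n$ steps. The rate also depends on the scale of $M$, which has no effect on QMR or FGMRES.

The next result shows that an accurate final preconditioner does not guarantee convergence to the solution.

**Theorem 5.2.** *Let the data of the first $k$ steps be real, with $\beta_k\gamma_k>1/4$. Then every neighborhood of $A$ in $\mathbb R^{n\times n}$ contains a nonempty open set of matrices $M$ for which $\rho>1$. If $n\ge3$ and $r_k\ne0$, then for almost every $M$ in this set FQMR converges to a vector that does not solve (1).*

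*Proof.* Rescale $v_{k+1}$ so that $\beta_k=\gamma_k$, and use an adapted basis. For $B=I$ we have $\Delta(0)=1-4\beta_k\gamma_k<0$. For real symmetric $B$, all roots of $\Delta$ are real, by (23) with $2\gamma_k$ in place of 2. The example following (23), multiplied by $\gamma_k$, shows that these roots are simple for a dense set of symmetric $B$.

Hence every neighborhood of $I$ contains a nonempty open set $\mathcal N$ of real matrices, closed under transposition, on which $\chi$ and $\Delta$ have simple real roots and $\Delta(0)<0$.

Let $B\in\mathcal N$, and let $\Gamma=\{z\in\mathbb R:\Delta(z)\le0\}$, a union of $n$ intervals. By uniqueness, $g(\bar P)=g(P)$. Above $\Gamma$ we have $\bar P=P^*$, so $g=0$ there. In particular, $g(P_0)=0$. The rest of $X$ consists of two sheets. By the maximum principle, $g$ is positive on one and negative on the other.

For a dense open set of $B$, the polynomials $K$ and $\chi$ are coprime. To see this, make $B_{12}\ne B_{21}$ in the tridiagonal example, which gives $K=\gamma_k(B_{12}-B_{21})\varphi$. For such $B\in\mathcal N$, (12) gives $\Delta(\lambda_1)>0$, and so $g(P_1)\ne0$.

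Transposing $B$ preserves $\chi$ and $\Delta$ and changes the sign of $K$. It therefore replaces $P_1$ by $P_1^*$. For one of $B$ and $B^T$ we thus have $g(P_1)>0$ and $\rho>1$. The sheet containing $P_1$ does not change under small real perturbations, which proves the first claim. The second follows from Theorem 4.4. ∎

We end with an example of order two that can be checked directly. Let $\eta>0$, $k=1$, $r_0=w_1=e_1$, and

$$AM_1^{-1}=\begin{bmatrix}1&1\\1+\eta&2+\eta\end{bmatrix},\qquad AM^{-1}=\begin{bmatrix}1&-\eta\\\eta&1\end{bmatrix}.$$

The vectors $v_i=w_i$ cycle through $e_1,e_2,-e_1,-e_2$, and $\alpha_i=\beta_i=1$, $\gamma_i=1+\eta$. Therefore

$$\sum_{i\ge1}p_it^{i-1}=\frac{1+\eta}{1+\eta+t+t^2},\qquad\sum_{i\ge1}p_i^2=\frac{(1+\eta)(2+\eta)}{\eta(3+\eta)}.$$

The two components of $s_\infty$ are the real and imaginary parts of the first sum at $t=\sqrt{-1}$. By (7),

$$\lim_{m\to\infty}\|r_m\|=\frac{\eta(3+\eta)}{(2+\eta)\sqrt{1+\eta^2}}>0.$$

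Here $\|w_i\|=1$ at every step, and $\|I-AM^{-1}\|=\eta$ can be arbitrarily small. So the failure requires neither a near-breakdown nor a poor final preconditioner.

## 6. Conclusions

After its preconditioner is frozen, FQMR conserves two polynomials that record the earlier changes. For $n\ge3$, any initial steps that neither break down nor solve the system, and almost every final preconditioner, these polynomials decide whether the method converges geometrically to the solution. When it does, they give the exact factor. When $\rho>1$, the method converges to a wrong vector. A restart after the last change erases this record and turns the remaining iteration into ordinary QMR.

The results assume exact arithmetic and the same matrix $M_i$ in (3) and (4). They are asymptotic in the number of steps, with constants that depend on the data and on $n$. On the null set excluded in Theorem 4.4, only the bounds of Theorem 4.1 are claimed, and only for regular data without breakdown.
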